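# The Number of Invexity Kernels for Non-Regular Multiobjective Programming Problems with Inequality-Type Constraints

Claude

*Autonomous unpublished manuscript*

In a 2-KKT-pseudoinvex problem the invexity kernel may depend on a direction. We ask how many different kernels are needed at a non-regular point that is not weakly efficient. We treat simple non-regular points, where the active gradients satisfy a single linear relation, with positive coefficients, and the corresponding reduced Hessian is nondegenerate and indefinite. Let $s$ and $r$ be its inertia indices, in an order fixed by the objectives. One objective needs exactly $r+1$ kernels. With $p$ objectives, two kernels suffice if $r=1$. If $r\ge2$, the worst case lies between $\max\{r+1,\Lambda^{1/50}\}$ and $r+\Lambda^{C}$, where $\Lambda=(3p/d)^d$, $d=\min\{p,s\}$ and $C$ is an absolute constant. If two independent relations are allowed, there is no bound in terms of the size of the problem.

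*Keywords:* Invexity, 2-regularity, weak efficiency, inertia index, polyhedral separation

*2020 Mathematics Subject Classification:* 90C29, 90C46, 26B25, 52B05

## 1. Introduction

When several criteria are minimized at once, one would like the candidates given by a multiplier rule to be true solutions. Generalized convexity is the usual way to secure this.

We consider the problem

$$
\begin{array}{ll}\text{Min}& f(x)=(f_1(x),\dots,f_p(x)),\\ \text{s.t.}& x\in A=\{x\in\mathbb R^n: g_i(x)\le 0,\ i=1,\dots,m\},\end{array}\tag{MOP}
$$

where $f$ is differentiable and the $g_i$ are twice differentiable.

Martin [10] described the scalar problems whose Karush-Kuhn-Tucker (KKT) points are minima, and Osuna-Gómez *et al.* [15] did the same for weakly efficient solutions. Both descriptions use one vector function $\eta$, the kernel. The existence of a common kernel for several functions is studied in [11], and explicit kernels are constructed in [14].

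At a non-regular point the KKT conditions may fail. Using Izmailov's 2-regularity [6], Hernández-Jiménez, Rojas-Medar, Osuna-Gómez and Rufián-Lizana [5] obtained a multiplier rule indexed by a direction $h$. They introduced 2-KKT-pseudoinvex problems as the matching notion of generalized convexity. In their definition the single kernel becomes a family $\eta_h$, found separately for each $h$ by a theorem of the alternative.

This raises a question that does not seem to have been asked: *how many different kernels does the family need?*

We answer it at simple non-regular points (Definition 3.3) that are not weakly efficient. Such a point has two inertia indices $s,r\ge1$. At least $r+1$ kernels are always needed, so the dependence on $h$ can never be removed there. For one objective, $r+1$ is the exact number. For $p$ objectives and $r\ge2$, the largest possible number $\kappa_{\max}$ satisfies

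$$
\log\kappa_{\max}\asymp \log r+d\log\frac{3p}{d},\qquad d=\min\{p,s\},
$$

with absolute constants. The two indices thus play very different roles. For bounded $s$ the number is polynomial in $p$, and $r$ enters the upper bound only additively. For large $s$ it can be exponential in $p$, already when $r=2$.

The proofs reduce the question to placing a polyhedral cone with few facets between a finitely generated cone and a quadric. Problems of this type are studied algorithmically in [13]. McMullen's theorem [12] gives a bound whose exponent grows with $s+r$. For $s=1$, the closest result we know is the linear-size Delaunay construction of Bern, Eppstein and Gilbert [3], whose constant depends on the dimension. To our knowledge, a polynomial bound valid in all dimensions is new even in that case (Corollary 4.5).

Our upper bound uses a fixed random set of projections, an idea familiar from nearest-neighbor search [9]. The lower bound adapts the folding construction of Ben-Tal and Nemirovski [2], in a form related to the deformed products of [1].

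Section 2 recalls the definitions. Section 3 describes the kernels and gives the exact values. The upper bound is proved in Section 4, and Section 5 contains examples. Section 6 gives the lower bound, and Section 7 the conclusions.

## 2. Generalized convexity for non-regular multiobjective problems

Inequalities between vectors are componentwise. For a symmetric bilinear form $Q$ we write $Q(h)=Q[h,h]$.

A point $x^*\in A$ is *dominated* if $f(x)<f(x^*)$ for some $x\in A$, and *weakly efficient* otherwise. Let $I(x^*)$ be its set of active indices, and let

$$
G'_A(x^*)=\{h:\nabla g_i(x^*)h\le0,\ i\in I(x^*)\}.
$$

For $h\in G'_A(x^*)$, put $I_h(x^*)=\{i\in I(x^*):\nabla g_i(x^*)h=0\}$ and

$$
H_h(x^*)=\{y:\nabla g_i(x^*)y+\tfrac12\nabla^2g_i(x^*)[h,h]\le0,\ i\in I_h(x^*)\}.
$$

Let $H(x^*)$ consist of the $h\in G'_A(x^*)$ with $H_h(x^*)\neq\emptyset$. For such $h$, let $J_h(x^*)$ be the set of $i\in I_h(x^*)$ whose inequality is an equality throughout $H_h(x^*)$.

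**Definition 2.1** ([6]). The constraints are *2-regular* at $x^*$ on $h\in H(x^*)$ if there are $\xi,y\in\mathbb R^n$ with

$$
\nabla g_i(x^*)\xi\le0\quad(i\in I_h(x^*)),\qquad \nabla g_i(x^*)y+\nabla^2g_i(x^*)[h,\xi]<0\quad(i\in J_h(x^*)).
$$

The set of these $h$ is denoted by $\overline H(x^*)$.

**Definition 2.2** ([5, Definition 6.1]). (MOP) is *2-KKT-pseudoinvex* at $x^*$ if, for all $h\in\overline H(x^*)$ and $x\in A$, there are vectors $\eta=\eta_h(x,x^*)$ and $\gamma=\gamma_h(x,x^*)$ such that

$$
\begin{cases}
f(x)<f(x^*)\ \Rightarrow\ f'(x^*)\eta<0,\\
\nabla g_i(x^*)\eta\le0,& i\in I(x^*),\\
\nabla^2g_i(x^*)[\eta,h]+\nabla g_i(x^*)\gamma\le0,& i\in J_h(x^*).
\end{cases}\tag{1}
$$

If $f(x)<f(x^*)$ fails, then $\eta=\gamma=0$ is a solution. For all remaining $x$, system (1) is the same. This justifies the following notion.

**Definition 2.3.** Let $x^*$ be dominated. A vector $\eta$ is a *kernel for $h$* if $f'(x^*)\eta<0$ and the last two lines of (1) hold for some $\gamma$. If (MOP) is 2-KKT-pseudoinvex at $x^*$, the *kernel number* $\kappa(x^*)$ is the least cardinality of a set containing a kernel for every $h\in\overline H(x^*)$.

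So $\kappa(x^*)$ is the least number of different functions $\eta_h(\cdot,x^*)$ with which Definition 2.2 can be met. We leave $\gamma_h$ free. In the problems of Section 6 the active gradient vanishes, and $\gamma_h$ plays no role.

## 3. Description of the kernels at a non-regular point

Let

$$
\mathcal M=\Big\{\mu\in\mathbb R_+^{I(x^*)}:\ \sum_i\mu_i\nabla g_i(x^*)=0\Big\}.
$$

The point $x^*$ is *non-regular* if $\mathcal M\ne\{0\}$, which we assume from now on. Choose a generator $\mu^k$ on each extreme ray of $\mathcal M$, and put $Q^k=\sum_i\mu_i^k\nabla^2g_i(x^*)$. We call $k$ *active at $h$* if $Q^k(h)=0$.

**Lemma 3.1.** *We have $H(x^*)=\{h\in G'_A(x^*):Q^k(h)\le0\text{ for all }k\}$. For $h\in H(x^*)$:*

a) *$h\in\overline H(x^*)$ if and only if some $\xi\in G'_A(x^*)$ satisfies $Q^k[\xi,h]<0$ for all $k$ active at $h$. In particular, $0\notin\overline H(x^*)$.*

b) *$\eta$ is a kernel for $h$ if and only if $\eta\in G'_A(x^*)$, $f'(x^*)\eta<0$, and $Q^k[\eta,h]\le0$ for all $k$ active at $h$.*

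**Proof.** Let $J\subseteq I(x^*)$. By the theorems of the alternative, the system $\nabla g_i(x^*)y+c_i\le0$, $i\in J$, is solvable exactly when $\sum_i\mu_i^kc_i\le0$ for every $\mu^k$ supported in $J$. The same holds with strict inequalities in both places.

If $h\in G'_A(x^*)$, the identity $\sum_i\mu^k_i\nabla g_i(x^*)h=0$ shows that every $\mu^k$ is supported in $I_h(x^*)$. This gives the formula for $H(x^*)$.

For $y\in H_h(x^*)$,

$$
\sum_i\mu_i^k\big(\nabla g_i(x^*)y+\tfrac12\nabla^2g_i(x^*)[h,h]\big)=\tfrac12Q^k(h),
$$

and all terms on the left are nonpositive. Hence $\mu^k$ is supported in $J_h(x^*)$ exactly when $k$ is active at $h$. Taking $J=J_h(x^*)$ gives b) and a). For a), replace the vector $\xi$ of Definition 2.1 by $\xi+th$ with $t$ large. This puts it in $G'_A(x^*)$ and leaves $Q^k[\xi,h]$ unchanged for active $k$. □

**Proposition 3.2.** *Let $x^*$ be dominated and non-regular, let $\overline H(x^*)=H(x^*)\setminus\{0\}$, and let (MOP) be 2-KKT-pseudoinvex at $x^*$. Then $\kappa(x^*)$ is finite. If $\mathcal M$ is a single ray, then $\kappa(x^*)$ is at most the number of generators of the cone*

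$$
P=\{\eta\in G'_A(x^*):f'(x^*)\eta\le0\}.
$$

**Proof.** We may assume $\overline H(x^*)\neq\emptyset$. Let $h\in H(x^*)$ be a unit vector. Adding to a kernel for $h$ a small multiple of the vector $\xi$ of Lemma 3.1 a), we get a kernel $\eta$ with $Q^k[\eta,h]<0$ for all active $k$. It is also a kernel for all nearby directions of $H(x^*)$. Finiteness follows by compactness.

Now let $\mathcal M$ be a ray, and let $v_1,\dots,v_t$ generate $P$. By the previous paragraph, $\min_iQ^1[v_i,h]<0$ on the compact set of unit vectors $h\in H(x^*)$ with $Q^1(h)=0$. Fix any kernel $\eta_0$. For small $\varepsilon>0$, the vectors $v_i+\varepsilon\eta_0$ include a kernel for every direction. □

**Definition 3.3.** A non-regular point $x^*$ is *simple* if:

i) up to a factor, the active gradients satisfy exactly one linear relation $\sum_{i\in I(x^*)}\bar\mu_i\nabla g_i(x^*)=0$, and all $\bar\mu_i$ are positive;

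ii) the restriction $Q$ of $\sum_i\bar\mu_i\nabla^2g_i(x^*)$ to $E=\{h:\nabla g_i(x^*)h=0,\ i\in I(x^*)\}$ is nondegenerate and indefinite.

The basic case is a single active constraint with a nondegenerate saddle at $x^*$. Conditions of this kind appear in Type 4 of the classification of generic one-parameter problems in [7].

At a simple point $G'_A(x^*)=E$, and Lemma 3.1 gives

$$
\overline H(x^*)=H(x^*)\setminus\{0\}=\{h\in E\setminus\{0\}:Q(h)\le0\}.
$$

Define $b_1,\dots,b_p\in E$ and $B$ by

$$
Q[b_j,\eta]=-\nabla f_j(x^*)\eta\quad(\eta\in E),\qquad B=\operatorname{conv}\{b_1,\dots,b_p\}.
$$

**Definition 3.4.** Let $q$ be a quadratic form that is positive on $B$. An *enclosure* for $(q,B)$ is a nonempty finite family of linear functionals $\ell_i$, each positive on $B$, such that $q>0$ on the cone $\{z:\ell_i(z)>0\text{ for all }i\}$.

**Proposition 3.5.** *Let $x^*$ be dominated and simple. Then (MOP) is 2-KKT-pseudoinvex at $x^*$ if and only if $Q$ has no zero in $B$. In that case, let $q=\pm Q$, with the sign chosen so that $q>0$ on $B$. Then $\kappa(x^*)$ is the least size of an enclosure for $(q,B)$.*

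**Proof.** The map $\eta\mapsto\ell=Q[\eta,\cdot]$ identifies $E$ with its dual. By Lemma 3.1, $\eta$ is a kernel for $h$ exactly when $\ell>0$ on $B$ and, in case $Q(h)=0$, also $\ell(h)\le0$.

If $0\in B$, there are no kernels. If $B$ contains a nonzero $h$ with $Q(h)=0$, there is no kernel for that $h$. If $Q$ has no zero in $B$, then $B$ is disjoint from each ray on which $Q$ vanishes, and separation gives a kernel for every direction.

Finally, functionals $\ell_i$ that are positive on $B$ serve all directions exactly when $Q$ has no zero in $\{z:\ell_i(z)>0\text{ for all }i\}$. This set is convex and contains $B$, so the condition means that $q>0$ on it. □

We shall refer to the following hypothesis.

**(S)** *The point $x^*$ is dominated and simple, and (MOP) is 2-KKT-pseudoinvex at $x^*$.*

Under (S), we let $s$ and $r$ be the numbers of positive and negative squares of $q$, and call $(s,r)$ the *signature* of $x^*$. Since $0\notin B$, some linear functional $\ell_0$ is positive on $B$.

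**Theorem 3.6.** *Under* (S), *$\kappa(x^*)\ge r+1$. Equality holds if $r=1$. It also holds if $q$ is positive definite on the span of $B$, and in particular if $p=1$.*

**Proof.** Let $\ell_1,\dots,\ell_t$ be positive on $B$, with $t\le r$. A negative definite subspace of dimension $r$ contains a vector $w\ne0$ annihilated by $\ell_1,\dots,\ell_{t-1}$. Choose its sign so that $\ell_t(w)\ge0$. All $\ell_i$ are then positive on $b_1+\lambda w$ for $\lambda\ge0$, whereas $q(b_1+\lambda w)\to-\infty$. So the family is not an enclosure.

If $r=1$, the set $\{q\le0\}$ is the union of two closed convex cones. Separating each of them strictly from $B$ gives an enclosure of size two.

If $q$ is positive definite on the span of $B$, choose coordinates $(u,w)\in\mathbb R^s\times\mathbb R^r$ with $q=|u|^2-|w|^2$ and $B\subset\mathbb R^s\times\{0\}$. Take $\ell_0$ depending only on $u$ and of norm one. Let $v_0,\dots,v_r$ be the vertices of a simplex containing the unit ball of $\mathbb R^r$. If all the functionals $\ell_0(u)-\langle v_i,w\rangle$ are positive, then $|w|<\ell_0(u)\le|u|$. Hence they form an enclosure. □

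## 4. An upper bound for the number of kernels at simple non-regular points

For integers $1\le d\le p$, put $\Lambda=(3p/d)^d$. This quantity increases with $d$, so $3p\le\Lambda\le3^p$.

We say that a finite family of linear functionals is *separating* for $(q,B)$ if all its members are nonnegative on $B$ and, at each $z\neq0$ with $q(z)\le0$, one of them is negative.

**Lemma 4.1.** *Let $q$ be indefinite and positive on $B$. Every separating family yields an enclosure of the same size.*

**Proof.** The function $\min_i\ell_i$ is negative on the compact set $\{q\le0,\ |z|=1\}$. For small $\varepsilon>0$ so is $\min_i(\ell_i+\varepsilon\ell_0)$, and each $\ell_i+\varepsilon\ell_0$ is positive on $B$. □

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. For all $r,M\ge1$ there is a set $\Gamma\subset\mathbb R^r$, with $|\Gamma|\le(2rM)^{C_0}$, such that whenever unit vectors $e,e_1,\dots,e_M$ satisfy $\langle e,e_j\rangle\ge\frac12$ for all $j$, some $\omega\in\Gamma$ satisfies $\langle\omega,e_j\rangle>0$ for all $j$.*

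**Proof.** Call $(e_1,\dots,e_M)$ admissible if such an $e$ exists. Put $\lambda=\sqrt{2\log(4M)}$ and $R=2\sqrt r+2\lambda+3$.

Fix an admissible tuple. Write a standard Gaussian vector as $\omega=\xi e+\omega'$ with $\omega'\perp e$. Each event $\langle\omega',e_j\rangle<-\lambda$ has probability at most $1/(4M)$. The event $|\omega'|>2\sqrt r$ has probability at most $1/4$. Independently of these, $\xi\in[2\lambda+2,2\lambda+3]$ with probability at least $(2\pi)^{-1/2}\exp(-(2\lambda+3)^2/2)$. Therefore

$$
|\omega|\le R\quad\text{and}\quad\langle\omega,e_j\rangle\ge1\quad(j=1,\dots,M)\tag{2}
$$

holds with probability at least $\delta=\frac16\exp(-9)\,(4M)^{-8}$.

Take a maximal $\frac1{2R}$-separated set of admissible tuples for the norm $\max_j|e_j|$. By comparison of volumes, it has at most $(5R)^{rM}$ elements. Draw $\lfloor rM\log(5R)/\delta\rfloor+1$ independent Gaussian vectors. By the union bound, with positive probability each tuple of this set satisfies (2) for one of them. Let $\Gamma$ be such a sample. It has the required size.

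Every admissible tuple is within $\frac1{2R}$ of a tuple of the separated set. The corresponding $\omega\in\Gamma$ then has $\langle\omega,e_j\rangle\ge\frac12$ for all $j$. □

The next lemma is the main step. It shows that a point with $q\le0$ stays outside the cone generated by $B$ under a suitable projection of low rank, taken from a short list.

**Lemma 4.3.** *Let $1\le s\le d\le p$ and $1\le r\le p$. Let $q(u,w)=|u|^2-|w|^2$ on $\mathbb R^s\times\mathbb R^r$ be positive on $B=\operatorname{conv}\{b_1,\dots,b_p\}$. Then there is a separating family of size at most $\Lambda^{C_1}$, where $C_1$ is an absolute constant.*

**Proof.** Write $b_j=(u_j,w_j)$, and let $V$ be the cone generated by $B$. Put

$$
M=\sum_{j\le2d}\binom pj\le\Big(\frac pd\Big)^{2d}\Big(1+\frac dp\Big)^p\le\Lambda^2,
$$

and take $\Gamma$ from Lemma 4.2. For $S\subseteq\{1,\dots,p\}$ with $|S|\le d$, let $W_S=\operatorname{span}\{w_j:j\in S\}$, and let $P_S$ be the orthogonal projection onto $W_S$. For $\omega\in\Gamma$, define

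$$
\pi_{S,\omega}(u,w)=\big(u,\ P_Sw,\ \langle\omega,w\rangle\big).
$$

*Claim. If $z=(u,w)\ne0$ and $|u|\le|w|$, then $\pi_{S,\omega}(z)\notin\pi_{S,\omega}(V)$ for some $S$ and $\omega$.*

Note that $w\neq0$. Consider

$$
\Delta=\Big\{\alpha\in\mathbb R^p_+:\ \sum_j\alpha_ju_j=u\Big\}.
$$

If $\Delta$ is empty, any $S$ and $\omega$ will do. Otherwise $\Delta$ is a polytope, because $|\sum_j\alpha_jw_j|\le|u|$ on $\Delta$ and $\ell_0(b_j)>0$ for all $j$.

Choose a vertex $\alpha$ of $\Delta$ that maximizes $\langle w,\sum_j\alpha_jw_j\rangle$. Its support $S$ has at most $s\le d$ elements. The vector $y=\sum_j\alpha_jw_j$ lies in $W_S$, and $|y|\le|u|\le|w|$. Write $w=w^0+w^1$ with $w^0=P_Sw$, and put

$$
\Pi=\{x\in W_S^\perp:\ (u,w^0+x)\in V\}.
$$

If $\Pi$ is empty, this $S$ and any $\omega$ will do. Otherwise $\Pi$ is a linear image of a polytope cut out of $\mathbb R^p_+$ by at most $2d$ equations. Each vertex of that polytope is determined by its support, which has at most $2d$ elements. So $\Pi$ has at most $M$ vertices.

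Let $x\in\Pi$. Since $q>0$ on $V\setminus\{0\}$ and $w\ne0$, we have $|w^0+x|<|w|$, that is,

$$
|x|<|w^1|.\tag{3}
$$

By the choice of $\alpha$,

$$
|w^0|^2+\langle w^1,x\rangle=\langle w,w^0+x\rangle\le\langle w,y\rangle=\langle w^0,y\rangle\le|w^0|\,|w|\le|w^0|^2+\tfrac12|w^1|^2.
$$

Hence $\theta=\langle w^1,w^1-x\rangle$ is at least $\frac12|w^1|^2$. By (3), $0<|w^1-x|^2\le2\theta$. Therefore

$$
\frac{\langle w^1,w^1-x\rangle}{|w^1|\,|w^1-x|}\ge\frac{\sqrt{\theta/2}}{|w^1|}\ge\frac12.
$$

Lemma 4.2 now gives $\omega\in\Gamma$ with $\langle\omega,w^1-x\rangle>0$ at all vertices of $\Pi$, and so on all of $\Pi$. A point of $V$ with the same image as $z$ under $\pi_{S,\omega}$ would have the form $(u,w^0+x)$, with $x\in\Pi$ and $\langle\omega,w^1-x\rangle=0$. This is impossible, and the claim follows.

Each cone $\pi_{S,\omega}(V)$ has $p$ generators and lies in a space of dimension at most $2d+1$. Each of its facets spans a subspace determined by at most $2d$ generators, so there are at most $M$ facets. Together with the equations of its span, the cone is described by at most $M+4d+2$ linear inequalities.

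Compose these inequalities with $\pi_{S,\omega}$, for all $S$ and $\omega$. By the claim, the resulting family is separating. Its size is at most

$$
M\,(2pM)^{C_0}\,(M+4d+2)\le\Lambda^{C_1}.\qquad\square
$$

**Theorem 4.4.** *There is an absolute constant $C$ such that, under* (S),

$$
\kappa(x^*)\le r+\Lambda^C,\qquad\text{where }\Lambda=(3p/d)^d,\quad d=\min\{p,s\}.
$$

**Proof.** By Proposition 3.5, it suffices to construct an enclosure of this size.

Suppose first that $s>p$. There is a positive definite subspace $E_0$ of dimension $s-p$ that is $q$-orthogonal to all $b_j$. Its $q$-orthogonal complement contains $B$ and has signature $(p,r)$. Projection along $E_0$ does not increase $q$, so an enclosure in the complement extends to one in $E$. We may thus assume $s=d$.

Let $L$ be the span of $B$. For small $\varepsilon>0$, the form $q'=q|_L-\varepsilon|\cdot|^2$ is nondegenerate and positive on $B$. It has at most $d$ positive squares and fewer than $p$ negative ones. By Lemma 4.3, $(q',B)$ has a separating family on $L$ of size at most $\Lambda^{C_1}$; if $q'$ is definite, the empty family will do. As $q'\le q$, this family is also separating for $q|_L$.

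Extend its members linearly to $E$. Add at most $\dim E-\dim L+1\le r+d$ functionals that vanish on $L$, chosen so that one of them is negative at each point outside $L$. The result is a separating family for $(q,B)$ of size at most $r+d+\Lambda^{C_1}$. Lemma 4.1 completes the proof. □

The proof used only the pair $(q,B)$. Taking $q(t,x)=t^2-|x|^2$ and $b_j=(1,x_j)$, and setting $t=1$ in the enclosure, we obtain a purely geometric statement.

**Corollary 4.5.** *Any $p$ points of the open unit ball of $\mathbb R^r$ lie in the interior of a polytope that is contained in the closed unit ball and has at most $r+(3p)^C$ facets.*

The convex hull of the points need not be such a polytope. For the $2r$ vertices of a cross-polytope, it has $2^r$ facets.

## 5. Examples

We first illustrate Theorem 3.6 with two of the constraints of [5, Example 5.1].

**Example 5.1.** Let $g_1=-x_1+x_2^2+2x_3^2$, $g_2=x_1-2x_2^2-x_3^2$ and $f=(x_2,x_1+x_2)$. The origin is dominated by $(\frac14,-\frac12,0)$. It is simple, with $E=\{x_1=0\}$ and $Q[\eta,h]=2(\eta_3h_3-\eta_2h_2)$.

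Every kernel has $\eta_1=0$ and $\eta_2<0$. The direction $(0,1,1)$ requires $\eta_3\le\eta_2$, while $(0,1,-1)$ requires $\eta_3\ge-\eta_2$. No vector serves both. The two vectors $(0,-1,\pm1)$ together serve all directions, so $\kappa(0)=2$. □

The next example shows that Theorem 4.4 and the bound in Proposition 3.2 have no counterpart when $\mathcal M$ has two extreme rays.

**Example 5.2.** On $\mathbb R^4$, let

$$
D_0=x_1^2+x_2^2-x_3^2-x_4^2,\qquad D_1=x_1^2-x_2^2+2x_3^2-2x_4^2.
$$

For $0<\varepsilon<\frac12$, take $f=x_1$, $g_1=D_0+\varepsilon D_1$, $g_2=-D_0+\varepsilon D_1$ and $x^*=0$. Then $\mathcal M=\mathbb R^2_+$, $Q^k=2g_k$ and $H(0)=A$. The origin is dominated by $(-1,1,1,1)$.

*The constraints are 2-regular on every nonzero $h\in A$.* Both $g_k$ are nondegenerate, so only the case $D_0(h)=D_1(h)=0$ needs checking. A nontrivial combination of $D_0$ and $D_1$ has at most one zero coefficient. If $D_0[h,\cdot]$ and $D_1[h,\cdot]$ were dependent, $h$ would therefore lie on a coordinate axis, where $D_0(h)\ne0$. So they are independent, and Lemma 3.1 a) applies.

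*The problem is 2-KKT-pseudoinvex at the origin.* If $h_1\ne0$, then $-\operatorname{sign}(h_1)h$ is a kernel for $h$. If $h_1=0$, then $(-1,0,0,0)$ is one.

Thus $\kappa(0)$ is finite, by Proposition 3.2. We show that it tends to infinity as $\varepsilon\to0$. Both $D_0$ and $D_1$ vanish on the curve

$$
h(t)=\big(\sqrt{1+2t},\sqrt{1-2t},\sqrt{1-t},\sqrt{1+t}\big),\qquad|t|\le\tfrac14.
$$

A kernel for $h(t)$ therefore satisfies $|D_0[\eta,h(t)]|\le\varepsilon|D_1[\eta,h(t)]|$.

Suppose that $\kappa(0)$ stays bounded along a sequence $\varepsilon\to0$. Normalizing the kernels and passing to a subsequence, we get finitely many unit vectors $\eta^i$ such that, for each $t$, some $D_0[\eta^i,h(t)]$ is zero. One of these analytic functions of $t$ then vanishes identically. But the four coordinates of $h(t)$ are linearly independent, since their first four Taylor coefficients form a Vandermonde matrix up to nonzero factors. As $D_0$ is nondegenerate, this is a contradiction. □

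## 6. Lower bounds and characterization of the growth of the number of kernels

Let $\kappa_{\max}(p,s,r)$ be the largest value of $\kappa(x^*)$ over all problems with $p$ objectives and all points of signature $(s,r)$ satisfying (S). The numbers of variables and constraints are unrestricted.

**Lemma 6.1.** *Let $q$ be a nondegenerate indefinite form that is positive on $B=\operatorname{conv}\{b_1,\dots,b_p\}$. Then $(q,B)$ is the pair associated with the origin in the problem*

$$
\text{Min }\big(q[b_1,x],\dots,q[b_p,x]\big)\quad\text{s.t.}\quad-\tfrac12q(x)\le0,
$$

*and the origin satisfies* (S).

**Proof.** The origin is simple, with $Q=-q$ and with the given vectors $b_j$. Let $\zeta$ minimize $q$ on $B$. Then $q[b_j,\zeta]\ge q(\zeta)>0$ for all $j$, so $-\zeta$ is feasible and dominates the origin. Proposition 3.5 gives the rest. □

Thus $\kappa_{\max}$ is the worst case of the enclosure problem. It is nondecreasing in each argument: we may repeat a vector $b_j$, or add an orthogonal summand to $q$, and an enclosure restricts to an enclosure on the original space.

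**Proposition 6.2.** *For all integers $k\ge1$ and $\beta\ge2$,*

$$
\kappa_{\max}\big(k(\beta+1),\,2k-1,\,2\big)>\beta^k/2.
$$

**Proof.** Let $X$ be the space of tuples $\varphi=(\varphi_1,\dots,\varphi_k)$ of real polynomials of degree at most two that share the same coefficient $\alpha$ of $t^2$. Its dimension is $2k+1$. We work in $E=X^*$, so that the linear functionals on $E$ are the tuples $\varphi$.

Put $\lambda_i=\beta^{k-i}$ and $\tau_i(t)=\operatorname{dist}(t,2\lambda_i\mathbb Z)$. For $j=0,\dots,\beta$, define elements of $E$ by

$$
b_{ij}(\varphi)=\varphi_i(j\lambda_i)-\varphi_{i+1}(\tau_i(j\lambda_i))\quad(1\le i<k),\qquad b_{kj}(\varphi)=\varphi_k(j)+\alpha.
$$

Let $B$ be their convex hull. Call $\varphi$ *positive* if all $b_{ij}(\varphi)>0$.

*Step 1. If $\varphi$ is positive, then $\varphi_1(a)\le0$ for at most one even integer $a\in[0,\beta^k]$.*

On each interval $[j\lambda_i,(j+1)\lambda_i]$, the map $\tau_i$ is affine with slope $\pm1$. Hence $\varphi_i-\varphi_{i+1}\circ\tau_i$ is affine there. For $0\le j<\beta$ it is positive at both ends, so it is positive on all of $[0,\beta\lambda_i]$. Moreover, $\tau_i$ maps integers to integers of $[0,\beta\lambda_{i+1}]$. Following these maps to the last level, we obtain

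$$
\varphi_1(a)+\alpha>0\qquad(a=0,1,\dots,\beta^k).\tag{4}
$$

Suppose $\varphi_1\le0$ at two integers $a$ and $a'\ge a+2$ of this range. Then $\alpha>0$ by (4). Comparing $\varphi_1$ with its chord gives $\varphi_1(a+1)\le-\alpha(a'-a-1)\le-\alpha$, which contradicts (4).

*Step 2. Every nonzero square of an affine polynomial is the first component of a positive tuple.*

Up to a positive factor, such a square is $1$ or $(t-c)^2$. In the first case take $\varphi_i=1-(i-1)/k$. In the second, put $c_1=c$, $c_{i+1}=\tau_i(c_i)$ and

$$
\varphi_i(t)=(t-c_i)^2-(i-1)/k.
$$

Each $\tau_i$ is 1-Lipschitz, so in both cases all $b_{ij}(\varphi)$ are at least $1/k$.

*Step 3. Construction of $q$.*

Let $W\subseteq E$ be the three-dimensional space of functionals that depend only on $\varphi_1$. On $W$, the form

$$
q_0(z)=z(1)\,z(t^2)-z(t)^2
$$

has signature $(1,2)$. By Step 2, each $z\in B\cap W$ is positive on all nonzero squares, and so $q_0(z)>0$.

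Write $E=W\oplus W'$, and put $q(z+z')=q_0(z)+R|z'|^2$. As in the classical penalty argument [4], compactness of $B$ shows that $q>0$ on $B$ for large $R$. The signature of $q$ is $(2k-1,2)$.

*Step 4. Counting.*

For each $a$, the evaluation $\varphi\mapsto\varphi_1(a)$ is a zero of $q$. So every enclosure contains a positive tuple with $\varphi_1(a)\le0$. There are more than $\beta^k/2$ even integers in $[0,\beta^k]$, and by Step 1 they need different tuples. (These evaluations play the role of a hiding set in the sense of [8].) Lemma 6.1 and Proposition 3.5 complete the proof. □

For instance, a problem with one quadratic constraint, $2k+1$ variables and $5k$ linear objectives can require more than $4^k/2$ kernels.

We can now state the main result.

**Theorem 6.3.** *Let $p,s,r\ge1$, $d=\min\{p,s\}$ and $\Lambda=(3p/d)^d$.*

a) *$\kappa_{\max}(1,s,r)=r+1$ and $\kappa_{\max}(p,s,1)=2$.*

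b) *If $r\ge2$, then, with an absolute constant $C$,*

$$
\max\{r+1,\ \Lambda^{1/50}\}\ \le\ \kappa_{\max}(p,s,r)\ \le\ r+\Lambda^C.
$$

c) *For fixed $s$, the number $\kappa_{\max}(p,s,2)$ has exact order $p^{\lceil s/2\rceil}$ as $p\to\infty$. For fixed $N\ge3$, the maximum of $\kappa_{\max}(p,s,r)$ over $s+r=N$ has exact order $p^{\lfloor(N-1)/2\rfloor}$.*

**Proof.** Part a), and the bound $r+1$ in b), follow from Theorem 3.6. The upper bound in b) is Theorem 4.4.

If $p<10$, then $\Lambda^{1/50}\le3\le r+1$. If $p\ge10$, put $k=\lceil d/10\rceil$ and $\beta=\lfloor p/k\rfloor-1$. Then $2k-1\le s$ and $k(\beta+1)\le p$. Also $k\le p/5$, so $\beta\ge4$ and

$$
\frac{3p}d\le\frac{3p}k\le3(\beta+2)\le\Big(\frac\beta2\Big)^5.
$$

Proposition 6.2 and monotonicity give

$$
\kappa_{\max}(p,s,r)\ge(\beta/2)^k\ge(3p/d)^{k/5}\ge\Lambda^{1/50}.
$$

For c), we use the following consequence of McMullen's upper bound theorem [12]: a polytope of dimension at most $D$ with at most $p$ facets has at most $c_D\,p^{\lfloor D/2\rfloor}$ vertices.

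At a simple point, the cone $P$ of Proposition 3.2 is defined by $p$ inequalities in a space of dimension $N=s+r$. Modulo its lineality space, it is a cone over a polytope of dimension at most $N-1$. Hence it has at most $c_{N-1}\,p^{\lfloor(N-1)/2\rfloor}+2N$ generators, and this number bounds $\kappa(x^*)$.

For $r=2$ the exponent equals $\lceil s/2\rceil$. Proposition 6.2, with $k=\lceil s/2\rceil$ and $\beta=\lfloor p/k\rfloor-1$, gives the matching lower bound. □

## 7. Conclusions

At a dominated non-regular point of a 2-KKT-pseudoinvex problem, finitely many kernels suffice as soon as the constraints are 2-regular on all nonzero directions of $H(x^*)$. At simple points we have shown that:

- one kernel is never enough, and a scalar problem needs exactly $r+1$;
- for $r\ge2$, the worst-case dependence on the number of objectives is $(3p/d)^{\Theta(d)}$, with $d=\min\{p,s\}$;
- the index $r$ contributes only an additive term to the upper bound.

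When the active gradients satisfy two independent positive relations, the kernel number is unbounded, even with four variables, two constraints and one objective.

The constants in Theorem 6.3 b) have not been optimized. For a fixed signature with $r\ge3$, the exact power of $p$ is not determined here in general.
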